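# THE SYMMETRIC TRIDIAGONAL EIGENPROBLEM AT NEARLY THE COST OF A FAST FOURIER TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic divide-and-conquer algorithm that diagonalizes any $N\times N$ real symmetric tridiagonal matrix of norm at most one, with backward error $2^{-b}$, in $O(N\min\{\log N,b\}\log^5 b)$ arithmetic operations on numbers of $O(b+\log N)$ bits. The eigenvector matrix is produced in factored form and can be applied to a vector within the same bound. For $b\ge\log N$ the bit cost is therefore linear in the input size $Nb$, up to logarithmic factors. For fixed $b$ the worst-case number of operations is linear in $N$. Conversely, three computations of eigenvalues alone, to $2b+O(\log N)$ bits, yield a discrete Fourier transform to $b$ bits. The main tool is a multipole method for arbitrarily clustered real points that needs only $O(\log^4 B)$ operations per point on $O(B)$-bit numbers to deliver $B$ bits.

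**Key words.** symmetric tridiagonal eigenproblem, divide-and-conquer, fast multipole method, bit complexity

**AMS subject classifications.** 65F15, 65Y20, 68Q25

## 1. Introduction.

Let $T$ be an $N\times N$ real symmetric tridiagonal matrix, scaled so that $\|T\|_2\le1$, and let $\epsilon=2^{-b}$ be a tolerance. We seek a diagonal matrix $\hat\Lambda$ and an orthogonal matrix $\hat X$ with

$$\|T-\hat X\hat\Lambda\hat X^T\|_2\le\epsilon. \tag{1}$$

This paper is about the cost of finding them as a function of both $N$ and $b$.

Gu and Eisenstat [11], building on Cuppen [6], solve the problem by an *arrowhead divide-and-conquer* algorithm (ADC). They observe that the fast multipole method (FMM) [4], [10] lowers the cost of the eigenvalues to $O(N\log N)$. That estimate assumes a bounded number of root-finding iterations, and its constant grows with the precision. The second point matters. About $\log N$ bits are needed merely to tell $N$ eigenvalues apart, and the one-dimensional FMM spends order $b$ operations per point [8]. The count is thus really of order $Nb\log N$, and the bit cost is quadratic in $b$.

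When $T$ has constant diagonals, its eigenvector matrix is a sine transform. The fast Fourier transform (FFT) applies this matrix in $O(N\log N)$ operations at every precision. We show that an arbitrary $T$ is almost as cheap.

THEOREM 1.1. *Let $N,b\ge2$ and $\ell=\min\{\log N,b\}$. A deterministic algorithm computes $\hat\Lambda$, and a factored representation of an exactly orthogonal $\hat X$ satisfying (1), in*

$$O(N\ell\log^5b)$$

*operations on words of $O(b+\log N)$ bits. For any $v$ with $\|v\|_2\le1$, the products $\hat Xv$ and $\hat X^Tv$ can then be computed to within $\epsilon$ in $O(N\ell\log^4b)$ operations.*

Thus the cost exceeds that of the FFT by at most a power of $\log\log(1/\epsilon)$. Nothing is assumed about gaps between eigenvalues or about the amount of deflation. One might expect the eigenvalues alone to be easier than a Fourier transform, but they are not.

THEOREM 1.2. *Let $n\ge3$ and $v\in[-1,1]^n$. The discrete Fourier transform of $v$ can be found to within $2^{-b}$ in each entry from the eigenvalues of three symmetric tridiagonal matrices of order $n-1$ and norm at most one, given to $2b+O(\log n)$ bits. Forming the matrices and recovering the transform take $O(n)$ operations.*

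Theorem 1.1 has three ingredients. One is a root-finder that always finishes in a number of steps logarithmic in the number of bits. Another is a choice of tolerances under which the *global deflation* of [11] makes all but $O(b)$ levels of the recursion negligible. The main one is the following replacement for FMM.

THEOREM 1.3. *Let $B\ge2$ and fix $\kappa\ge1$. Suppose that $n\le2^B$ distinct multiples of $2^{-B}$ in $[0,1)$ are given in increasing order. Each is either a target $x_i$ or a source $y_j$ with a charge $a_j\in[-1,1]$. Then all the sums*

$$\Phi(x_i)=\sum_j\frac{a_j}{x_i-y_j}\qquad\text{and}\qquad\sum_j\frac{a_j}{(x_i-y_j)^2}$$

*can be computed to within $2^{-\kappa B}$ in $O(n\log^4B)$ operations on words of $O(B)$ bits.*

Earlier fast methods are of two kinds. Those based on FMM or low-rank compression [5], [11], [17], [23], [25] use short words but pay at least a factor of $b$ in the operation count. Sobczyk [22] gives a complete analysis of accelerated ADC in real arithmetic, with factors polynomial in $\log(N/\epsilon)$. Those based on polynomial algebra depend only mildly on $b$ but use long words. For example, Bini and Pan [1], [2] find the eigenvalues in $N\operatorname{polylog}(Nb)$ arithmetic operations, but their bounds on the bit cost are quadratic in $N$. The $O(N\log^2N)$ polynomial transforms of [7] are also counted in exact arithmetic. At $b=\sqrt N$, the bit bounds of both kinds are at least of order $N^2$, while Theorem 1.1 gives $N^{3/2}$ up to logarithms. At $b=\Theta(\log N)$, it lowers the operation count from $N\log^2N$ to $N\log N(\log\log N)^5$.

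The closest predecessor of Theorem 1.3 is due to Pan, Reif, and Tate [18]. They combine FMM with fast polynomial arithmetic to reach a number of arithmetic operations per point that is polylogarithmic in $B$, and we use that idea. The remaining difficulty is the word length. The algebraic method for Cauchy sums [9] divides by $\prod_j(x_i-y_j)$, which for $k$ clustered points can cost order $kB$ bits (cf. the bounds in [19]). We avoid this loss with a semi-separated pair decomposition, a device due to Varadarajan [24]. For the related problem of polynomial evaluation, Moroz [15] has obtained a bit cost nearly linear in both degree and precision.

Our results are asymptotic, and we make no claim about practical speed. Unlike ADC, the algorithm uses words a constant factor longer than the working precision. Theorem 1.2 is a reduction and not an unconditional lower bound.

Section 2 reduces Theorem 1.1 to a single merging step; §3 treats arrowhead matrices; §4 completes the merging step by deflation; §5 proves Theorem 1.3, independently of §§2–4; §6 proves Theorem 1.2; and §7 gives some consequences.

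In our model a *word* is a fixed-point binary number. An *operation* is an addition, subtraction, multiplication, division, square root, comparison, binary shift, rounding, or memory access. Results are rounded to the word length, and the entries of $T$ and $v$ are given as words. Logarithms are to base two.

## 2. Dividing the matrix.

We use the dividing strategy of [11], organized by levels. At level $j\ge0$, an index in $\{1,\ldots,N\}$ is a *separator* if it is divisible by $2^j$. The maximal runs of other indices are the *blocks*. A symmetric matrix is *reduced at level $j$* if

- its principal submatrix on each block is diagonal;
- the rows of a block have no other nonzeros, except in the columns of the adjacent separators; and
- the entry joining two distinct separators is zero unless they are consecutive separators.

Thus $T$ is reduced at level $0$, and a matrix reduced at level $L=\lfloor\log N\rfloor+1$ is diagonal. For each block we keep a list of *active* indices, sorted by diagonal entry. The other rows of the block have no off-diagonal nonzeros and are never touched again.

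A block at level $j$ consists of a separator from level $j-1$ and the possibly empty blocks on its two sides. (The last block may lack this separator, and is then left alone.) On the separator and the two active lists, the matrix is an arrowhead

$$H=\begin{pmatrix}\alpha&z^T\\ z&D\end{pmatrix},\qquad D=\operatorname{diag}(d_2,\ldots,d_n).$$

Merging the two lists sorts $D$. The remaining nonzeros in these rows form a matrix $F$ with at most two columns, one for each outer separator. The following lemma is proved in §4.

LEMMA 2.1. *Let $\|H\|_2,\|F\|_2\le3/2$, let $\tau$ be a power of two below a suitable absolute constant, and let $B=\lceil\log(n/\tau)\rceil+4$. In $O(n\log^5B)$ operations on $O(B)$-bit words we can find a sorted diagonal matrix $\Lambda'$, a matrix $F'$ with $O(1/\tau)$ nonzero rows, and a representation of an orthogonal matrix $Q$ such that*

$$\|Q^THQ-\Lambda'\|_2+\|Q^TF-F'\|_2=O(\tau).$$

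*Either $Q$ or $Q^T$ can be applied to a unit vector with error $O(\tau)$ in $O(n\log^4B)$ operations.*

*Proof of Theorem 1.1.* At level $j$ we apply Lemma 2.1 to each block with tolerance

$$\tau_j=2^{-c_0-\max\{2b,\lceil j/2\rceil\}}, \tag{2}$$

where $c_0$ is a large constant. Note that

$$\sum_{j\ge1}\tau_j\le2^{-c_0}(4b+2)2^{-2b}\le3\cdot2^{-c_0}\epsilon. \tag{3}$$

We replace $H$ and $F$ by $\Lambda'$ and $F'$, and declare the nonzero rows of $F'$ active. Starting from $M_0=T$, this gives matrices

$$M_j=Q_j^TM_{j-1}Q_j+E_j,$$

with $M_j$ reduced at level $j$ and $Q_j$ orthogonal and block diagonal.

Each block contributes to $E_j$ a term of norm $O(\tau_j)$, supported on the block and its adjacent separators. The terms from alternate blocks have disjoint supports, so $\|E_j\|_2=O(\tau_j)$. By (3) we can choose $c_0$ so that $\sum_j\|E_j\|_2\le\epsilon/2$. By induction this also gives $\|M_j\|_2\le3/2$, as the lemma requires.

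We take $\hat X=Q_1\cdots Q_L$ and obtain $\hat\Lambda$ by rounding $M_L$ to multiples of $\epsilon/2$. Then (1) holds. If desired, merge sort or binary radix sort orders $\hat\Lambda$ in $O(N\ell)$ operations.

For $j\le4b$ we have $B=O(b)$, so level $j$ costs $O(N\log^5b)$. There are $O(\ell)$ such levels. For $j>4b$, each of the $O(N/2^j)$ merges involves only $O(1/\tau_{j-1})=O(2^{j/2})$ indices, and $B=O(j)$. Together these levels cost

$$\sum_{j>4b}O(N2^{-j/2}\log^5j)=O(N).$$

At every level $B=O(b+\log N)$.

To apply $Q_j$ or $Q_j^T$ to a vector, consider the part of the vector involved in each merge. We set it to zero if its norm is below $\tau_j/N$. Otherwise we normalize it, use Lemma 2.1, and scale back. The parts are disjoint, so the error at level $j$ is $O(\tau_j)$. By (3) the total error is at most $\epsilon$ for large $c_0$. The count is as before, with exponent $4$ in place of $5$. ∎

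## 3. Diagonalizing an arrowhead matrix.

In this section we assume that $B\ge4$, $2\le n\le2^B$, and

$$\|H\|_2\le2,\qquad|z_j|\ge2^{-B},\qquad d_2<\cdots<d_n\ \text{ are multiples of }2^{-B}. \tag{4}$$

LEMMA 3.1 (see [11], [16]). *The eigenvalues of $H$ are the zeros of*

$$f(x)=x-\alpha+\sum_{j=2}^n\frac{z_j^2}{d_j-x},$$

*and $\lambda_1<d_2<\lambda_2<\cdots<d_n<\lambda_n$. An orthogonal eigenvector matrix $U$ has the columns*

$$u_i=\frac1{\sqrt{f'(\lambda_i)}}\left(-1,\frac{z_2}{d_2-\lambda_i},\ldots,\frac{z_n}{d_n-\lambda_i}\right)^T. \tag{5}$$

Let $\mu_i=\min_j|d_j-\lambda_i|$. Then

$$2^{-4B}\le\mu_i\le4. \tag{6}$$

The upper bound follows from $\|H\|_2\le2$. For the lower bound we may suppose that $\mu_i<2^{-B-1}$. All poles but the nearest are then farther than $2^{-B-1}$ from $\lambda_i$. Hence $f(\lambda_i)=0$ gives $2^{-2B}/\mu_i\le4+4\cdot2^{B+1}\le2^{B+4}$, and (6) follows.

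### 3.1. Finding the eigenvalues.

We first locate the exponent of $\mu_i$ and then use Newton's method. Combinations of this kind are standard in fast real root-finding (cf. [1]).

LEMMA 3.2. *Under (4), all the eigenvalues of $H$ can be found to within $2^{-12B}$ in $O(n\log^5B)$ operations on $O(B)$-bit words.*

*Proof.* Put $\eta=2^{-14B}$. We work in rounds. In each round every unfinished eigenvalue supplies a trial point, which is a multiple of $\eta$ inside its interlacing interval. The trial points are therefore already sorted among the poles. After an affine scaling, Theorem 1.3 (with a constant multiple of $B$) evaluates $f$ and $f'$ at all of them to within $\eta$ in $O(n\log^4B)$ operations. It suffices to show that $O(\log B)$ rounds are enough.

For an interior eigenvalue let $h=(d_{i+1}-d_i)/2$, and consider the $O(B)$ points

$$d_i+\min\{2^k,h\},\qquad d_{i+1}-\min\{2^k,h\},\qquad-4B\le k\le2.$$

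For $\lambda_1$ and $\lambda_n$ use $d_2-2^k$ and $d_n+2^k$, respectively. By (6) these points bracket $\lambda_i$. We perform a binary search among them, generating each point when it is needed.

Since $f'\ge1$, a computed value of $f(x)$ of magnitude at most $\eta$ implies $|x-\lambda_i|\le2\eta$, and we stop. Any other computed value has the correct sign. After $O(\log B)$ rounds we thus have two consecutive points that bracket $\lambda_i$. The one nearer to the closest pole satisfies $|x-\lambda_i|\le\mu_i/2$.

For any such $x$, subtracting $f(\lambda_i)=0$ as in [11, §3.3] gives

$$f(x)=(x-\lambda_i)\left(1+\sum_j\frac{z_j^2}{(d_j-x)^2}\cdot\frac{d_j-x}{d_j-\lambda_i}\right).$$

Each ratio $(d_j-x)/(d_j-\lambda_i)$ differs from $1$ by at most $e=|x-\lambda_i|/\mu_i$. Hence

$$\frac{f(x)}{f'(x)}=(x-\lambda_i)(1+\theta),\qquad|\theta|\le e.$$

An exact Newton step therefore replaces $e$ by at most $e^2$.

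Because $f'\ge1$ and $|f/f'|\le3$, evaluation errors change the step by at most $8\eta$, and rounding adds at most $\eta$. The computed iterates satisfy

$$e_{k+1}\le e_k^2+\gamma,\qquad e_0\le\tfrac12,\qquad\gamma=9\eta/\mu_i\le\tfrac1{16}.$$

By induction, $e_k\le\max\{\frac12(5/8)^{2^{k-1}},2\gamma\}$ for $k\ge1$. The iterates stay in their interval, and after $O(\log B)$ steps the error is at most $18\eta\le2^{-12B}$. ∎

### 3.2. Applying the eigenvectors.

LEMMA 3.3. *Given the output of Lemma 3.2, the exact matrix $U$ or $U^T$ can be applied to a unit vector with error at most $2^{-B}$ in $O(n\log^4B)$ operations on $O(B)$-bit words.*

*Proof.* Form $\tilde U$ by using the computed $\hat\lambda_i$ in (5). By (6), the vector in parentheses changes by at most $2^{8B+2}2^{-12B}$. Its norm is $\sqrt{f'(\lambda_i)}\ge1$, so the normalized vector changes by at most twice as much. Thus $\|\tilde U-U\|_2\le\sqrt n\,2^{3-4B}\le2^{-2B}$.

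With $s_i=f'(\hat\lambda_i)^{-1/2}\le1$, we have

$$(\tilde U^Tq)_i=s_i\Bigl(-q_1+\sum_j\frac{z_jq_j}{d_j-\hat\lambda_i}\Bigr),\qquad(\tilde Uq)_j=z_j\sum_i\frac{s_iq_i}{d_j-\hat\lambda_i}\quad(j\ge2),$$

and $(\tilde Uq)_1=-\sum_is_iq_i$. Theorem 1.3 supplies the $s_i$ and these sums to any fixed multiple of $B$ bits. ∎

## 4. Deflation.

Both the local and the global deflation of [11] can be carried out by one procedure.

LEMMA 4.1. *Let $D$ be a sorted $n\times n$ diagonal matrix and $Z$ an $n\times r$ matrix, both of norm at most $2$. Let $\tau\le1$ be a power of two. Round $D$ to multiples of $\tau$ to get $D'$, and call a maximal set of equal diagonal entries a group. In $O(r^2n)$ operations on words of $O(\log(2nr/\tau))$ bits we can find an orthogonal $P$, and a matrix $Z'$ with at most $r$ nonzero rows in each group, such that*

$$\|P^TDP-D'\|_2\le\tau,\qquad\|P^TZ-Z'\|_2\le\tau.$$

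*Either $P$ or $P^T$ can be applied to a unit vector with error at most $\tau$ in $O(rn)$ operations.*

*Proof.* We perform a Householder QR factorization of the rows of $Z$ in each group. The reflections commute with $D'$, which gives the first inequality.

Let $\eta=\tau/(Cnr)$ for a large constant $C$. If the column segment $y$ to be reduced has norm at most $\eta$, we set it to zero. Otherwise we form $w=y\pm\|y\|_2e_1$, choosing the sign that avoids cancellation, and store it with error at most $\eta/2$. The stored vector defines an exactly orthogonal reflection. Since $\|w\|_2\ge\|y\|_2$, this reflection differs from the intended one by $O(\eta/\|y\|_2)$. It therefore maps $y$ to within $O(\eta)$ of a multiple of $e_1$, and we discard the difference.

Applying the reflection to each other column commits an error $O(\eta)$. There are at most $n$ reflections, so the second inequality holds for large $C$. Each index takes part in at most $r$ reflections, which gives the operation counts. ∎

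### 4.1. Local deflation.

We now prove Lemma 2.1. Apply Lemma 4.1 to $D$ and $z$, and transform the corresponding rows of $F$. Then set to zero every entry of the new $z$ of magnitude below $\tau/n$. These steps perturb $H$ and $F$ by $O(\tau)$.

Up to a permutation, the result is the direct sum of a diagonal matrix and an arrowhead that either has order one or satisfies (4). In the latter case we transform by its exact eigenvector matrix $U$. We replace its eigenvalues by the approximations from Lemma 3.2, and update $F$ by Lemma 3.3. The additional perturbation is $O(\tau)$.

### 4.2. Global deflation.

The arrowhead has now become a diagonal matrix. We sort it by merging two sorted lists, and apply Lemma 4.1 to it and the updated $F$. There are at most $4/\tau+1$ groups, so the resulting $F'$ has $O(1/\tau)$ nonzero rows.

The matrix $Q$ is the product of the two sets of reflections, the permutations, and $U$ extended by an identity. It is exactly orthogonal. The bounds in Lemmas 3.2, 3.3, and 4.1 complete the proof of Lemma 2.1. ∎

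## 5. A multipole method for high precision.

In this section we prove Theorem 1.3. We say that a quantity is computed *accurately* if, for any constant $\kappa$ fixed in advance, its absolute error can be made at most $2^{-\kappa B}$ with words of $O(B)$ bits. A total magnification of errors by $2^{O(B)}$ is then harmless. In particular, the FFT accurately convolves sequences of length $m=O(B)$ and magnitude $2^{O(B)}$ in $O(m\log2m)$ operations.

### 5.1. Polynomial arithmetic.

The first lemma is essentially known [13], [14]. We include a proof in order to count operations on short words. It uses ideas from [3] and [21].

LEMMA 5.1. *Let $m=O(B)$, let $t_1,\ldots,t_k\in[-1,1]$ with $k\le2^B$, and let $V$ be the $k\times m$ matrix with entries $t_j^l$, $0\le l<m$. If the entries of $a$ have magnitude $2^{O(B)}$, then $Va$ or $V^Ta$ can be computed accurately in $O((k+m)\log^22m)$ operations. For $k\le m$, so can the coefficients of*

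$$q(u)=\prod_j(1-t_ju)\qquad\text{and}\qquad p(u)=q(u)\sum_j\frac{a_j}{1-t_ju}.$$

*Proof.* By padding with zeros and splitting the rows into sets, we may assume that $k=m$ is a power of two. Define $q_I$ and $p_I$ in the same way for each dyadic range $I$ of indices. If $I$ has halves $I'$ and $I''$, then

$$q_I=q_{I'}q_{I''},\qquad p_I=p_{I'}q_{I''}+p_{I''}q_{I'}. \tag{7}$$

The coefficients of $q_I$ have $1$-norm at most $2^{|I|}$. So the level of (7) with $|I|=2^s$ magnifies earlier errors by $2^{O(2^s)}$, and all levels together magnify them by $2^{O(m)}$. Each level costs $O(m\log2m)$.

The entries of $V^Ta$ are the first $m$ Taylor coefficients of $p/q$. Write $1/q=\sum_lg_lu^l$, so that $|g_l|\le2^{m+l}$. Sample $1/q$ at $m$ equally spaced points on the circle of radius $\rho=2^{-\lceil CB/m\rceil}$, where the constant $C$ is large enough that $\rho\le1/4$. On this circle $|q|\ge2^{-m}$. An inverse FFT followed by division by $\rho^l$ gives $g_l$, for $l<m$, with aliasing error at most

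$$\sum_{i\ge1}|g_{l+im}|\rho^{im}\le2\cdot8^m2^{-CB}.$$

Rounding errors are magnified by $2^{O(m)}\rho^{-m}=2^{O(B)}$. So the $g_l$ are computed accurately, and one more convolution gives $V^Ta$.

We have written $V^T$ as a product of $\log m+1$ matrices made of Toeplitz blocks, with norm bounds whose product is $2^{O(m)}$. Applying their transposes in reverse order gives $Va$ with the same cost and accuracy. ∎

### 5.2. The near field.

Two sets of points are *semi-separated* if one of them lies in an interval $[c-r,c+r]$, with $r\ge2^{-B-2}$, and every point of the other is at distance at least $2r$ from $c$. Nothing is required of the spacing within either set.

LEMMA 5.2. *For two semi-separated sets with $k$ points in all, the contributions to $\Phi$ from the sources in each set at the targets in the other can be computed accurately in $O(k\log^2B)$ operations.*

*Proof.* For an inner point $y$ and an outer point $x$, put $t=(y-c)/r$ and $u=r/(x-c)$. Then

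$$\frac1{x-y}=\frac ur\cdot\frac1{1-tu},\qquad|t|\le1,\quad|u|\le\tfrac12.$$

The kernel $1/(1-tu)$ is symmetric in $t$ and $u$, so both directions are treated alike.

If $k\ge B$, truncate its geometric series after $m=O(B)$ terms. The resulting matrix is a Vandermonde matrix times the transpose of another, and Lemma 5.1 applies.

If $k<B$, form the polynomials $p$ and $q$ for the sources, evaluate them at the targets by Lemma 5.1 with $m=O(k)$, and divide. Every factor $1-tu$ is at least $1/2$, so the denominator is at least $2^{-k}\ge2^{-B}$. ∎

LEMMA 5.3. *All contributions to $\Phi$ among any $k$ of the points, given in order, can be computed accurately in $O(k\log^2(2k)\log^2B)$ operations.*

*Proof.* Divide the points into halves at a point $c$ midway between two consecutive ones, and treat each half recursively. It remains to compute the contributions across $c$.

Merge the halves in order of distance from $c$, and cut this list into a near half and a far half. Let $\rho\ge2^{-B-1}$ be the largest distance in the near half. The near points on the left lie in $[c-\rho,c]$, and the far points on the right lie in $[c+\rho,\infty)$. These two sets are semi-separated. So are the near points on the right and the far points on the left. We use Lemma 5.2 on both pairs, and then recursively compute the contributions across $c$ within the near half and within the far half.

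The inner recursion costs $O(k\log(2k)\log^2B)$, and the outer one adds a factor of $\log2k$. Each source-target pair is counted once, and each target receives fewer than $k\le2^B$ accurately computed terms. ∎

### 5.3. The far field.

Lemma 5.3 lets us run FMM with leaves containing up to $B^3$ points. The tree is then so small that the usual quadratic-time translations cost only $O(n)$ in all.

*Proof of Theorem 1.3.* Let $K=B^3$. If $n\le K$, use Lemma 5.3. Suppose that $n>K$.

A *box* is a half-open dyadic subinterval $I$ of $[0,1)$. Write $3I$ and $5I$ for its concentric enlargements. Call $I$ *crowded* if $5I$ contains more than $K$ points. The root is crowded, as is the parent of any crowded box, and no box of length $2^{-B}$ is crowded. There are at most $5n/K$ crowded boxes of each length, and so $O(n/B^2)$ in all. We find them from the root down, using $O(\log n)=O(B)$ operations of binary search per box. The uncrowded children of crowded boxes are the *leaves*. They partition $[0,1)$.

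For a leaf $I$, we compute the contributions from sources in $3I$ at targets in $I$ by Lemma 5.3. At most $K$ points are involved, so the cost is $O(\log^4B)$ per point of $3I$.

Each point lies in $3I$ for at most twelve leaves. Indeed, suppose that $3I$ meets $3I'$, where $I$ and $I'$ are leaves with $|I'|\le|I|/16$, and let $P'$ be the parent of $I'$. Then $5P'$ meets $3I$ and is shorter than $I$, so $5P'\subset5I$. This makes $I$ crowded, a contradiction. Thus at most four lengths occur at any point, with at most three leaves of each length. The total cost of this part is $O(n\log^4B)$.

For the other contributions, take $m$ to be a sufficiently large multiple of $B$. For a box $J$ with center $c_J$ and half-length $r$, define the moments

$$\nu_l(J)=\sum_{y_j\in J}a_j\Bigl(\frac{y_j-c_J}r\Bigr)^l,\qquad0\le l<m.$$

Call a box *split* if it is crowded or is adjacent to a crowded box of the same length. There are $O(n/B^2)$ split boxes, and the parent of a split box is split. The unsplit children of split boxes therefore partition $[0,1)$, and Lemma 5.1 gives all their moments in $O(n\log^2B)$ operations.

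The moments of a split box follow from those of its children by the substitutions $t\mapsto(t\pm1)/2$, in $O(B^2)$ operations. Each substitution has $\infty$-norm at most one on moment vectors, so errors only add.

Now let $I$ be a child of a crowded box $P$. The part of $3P\setminus3I$ inside $[0,1)$ consists of at most three boxes $J$ of the same length as $I$, each a child of a split box. Write $x=c_I+rs$, $y=c_J+rt$, and $\Delta=c_I-c_J$. Since $|\Delta|\ge4r$,

$$\frac1{x-y}=\frac1\Delta\sum_{l\ge0}\Bigl(\frac{r(t-s)}\Delta\Bigr)^l,\qquad\Bigl|\frac{r(t-s)}\Delta\Bigr|\le\frac12. \tag{8}$$

Truncating after $m$ terms commits an error of at most $2^{B-m}$ per source. Summed over the sources in $J$, the truncated series is a polynomial in $s$. Its coefficients follow from the moments of $J$ in $O(B^2)$ operations, with error magnification $2^{O(B)}$.

We assign the zero polynomial to the root. To $I$ we assign the sum of these polynomials and the polynomial of $P$, rewritten by the substitution $s\mapsto(s\pm1)/2$. This substitution does not increase the $1$-norm of a coefficient vector, so again errors only add.

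By induction, the polynomial of $I$ accounts exactly once for every source outside $3I$, with truncation error at most $2^{2B-m}$. All the translations together cost $O(n)$. Evaluating the leaf polynomials at their targets costs $O(n\log^2B)$ by Lemma 5.1. This proves the result for $\Phi$.

Finally, for $0<h\le2^{-B}/2$,

$$\Bigl|\frac{\Phi(x_i)-\Phi(x_i+h)}h-\sum_j\frac{a_j}{(x_i-y_j)^2}\Bigr|\le2^{4B+1}h.$$

Take $h=2^{-\lceil\kappa+5\rceil B}$ and apply the result for $\Phi$ twice, with $B$ enlarged by a constant factor. ∎

## 6. Comparison with the Fourier transform.

Write $[\beta,0,\beta]$ for the tridiagonal matrix with zero diagonal and constant off-diagonal $\beta$.

### 6.1. High precision.

*Proof of Theorem 1.2.* Let $v=(v_0,\ldots,v_{n-1})$ and $\theta_k=2\pi k/n$. We need the sums

$$C_k=\sum_jv_j\cos j\theta_k,\qquad S_k=\sum_jv_j\sin j\theta_k.$$

The case $k=0$ is immediate.

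The matrix $T_0=[\frac14,0,\frac14]$ of order $n-1$ has eigenvalues $\lambda_k=\frac12\cos(k\pi/n)$, $1\le k<n$, which are at least $1/n^2$ apart. Its unit eigenvectors $x_k$ have entries $\sqrt{2/n}\sin(jk\pi/n)$. For a power of two $\delta\le1/(4n^2)$, let

$$T_v=T_0+\delta\operatorname{diag}(v_1,\ldots,v_{n-1}),$$

with eigenvalues $\lambda_k(v)$ in decreasing order. These are at least $1/(2n^2)$ apart, so if they are supplied unsorted, radix sort in base $n$ orders them in $O(n)$ operations.

The Rayleigh quotient of $x_k$ for $T_v$ is

$$\rho_k=\lambda_k+\frac\delta n(C_0-C_k),$$

and the residual has norm at most $\delta$. Every eigenvalue other than $\lambda_k(v)$ is at least $1/(2n^2)$ from $\rho_k$. The error in a Rayleigh quotient is at most the squared residual divided by this distance [20, §11.7]. Hence $|\lambda_k(v)-\rho_k|\le2n^2\delta^2$. Knowing the spectra of $T_0$ and $T_v$ to within $\delta^2$ therefore gives every $C_k$ to within $O(n^3\delta)$.

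The same computation for the cyclic shift $v'_j=v_{j-1}$ gives

$$C'_k=C_k\cos\theta_k-S_k\sin\theta_k.$$

We have $\cos\theta_k=8\lambda_k^2-1$, and a square root with known sign gives $\sin\theta_k$. If $2k=n$, then $S_k=0$. Otherwise $|\sin\theta_k|\ge2/n$, and we recover $S_k$ to within $O(n^4\delta)$. Taking $\delta$ to be a small constant times $2^{-b}n^{-4}$ completes the proof. ∎

### 6.2. Low precision.

When $b$ is much smaller than $\log N$, the bound in Theorem 1.1 is $Nb$ up to powers of $\log b$. This too is the FFT cost of a task that the decomposition performs. Convolution with a filter of length $2^{\Theta(b)}$ takes order $Nb$ operations by short FFTs.

PROPOSITION 6.1. *Let $\epsilon\ge N^{-1/2}$ and $m\le\epsilon^{-1/4}$. Let $h_{-m},\ldots,h_m$ be real, with $h_{-k}=h_k$ and $\sum|h_k|\le1$. Let $v\in\mathbb R^N$ be a unit vector whose first and last $m$ entries vanish. Then the convolution $h*v$ can be found to within $O(\sqrt\epsilon)$ from any decomposition (1) of $T=[\frac12,0,\frac12]$, using one product each with $\hat X^T$ and $\hat X$ and $O(N)$ further operations.*

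*Proof.* Let $p_k$ and $q_k$ be the Chebyshev polynomials of the first and second kinds. For $k\le m$, the vector $p_k(T)v$ is the average of the two shifts of $v$ by $k$ places. Hence $h*v=\varphi(T)v$, where $\varphi=\sum_kh_kp_{|k|}$.

Round $\hat\Lambda$ to multiples of $\epsilon$ in $[-1,1]$, and put $\hat T=\hat X\hat\Lambda\hat X^T$ and $E=T-\hat T$. Then $\|E\|_2=O(\epsilon)$. For $k\ge1$, the three-term recurrence gives

$$p_k(T)-p_k(\hat T)=q_{k-1}(T)E+2\sum_{j=1}^{k-1}q_{k-1-j}(T)\,E\,p_j(\hat T),$$

whose norm is at most $k^2\|E\|_2$. Thus $\hat X\varphi(\hat\Lambda)\hat X^Tv$ is within $O(m^2\epsilon)=O(\sqrt\epsilon)$ of $h*v$. Tabulating $\varphi$ at the multiples of $\epsilon$ costs $O(m/\epsilon)=O(N)$. ∎

## 7. Consequences.

COROLLARY 7.1. *In Theorem 1.1, suppose that $b\ge\log N$.*

1. *The decomposition takes $O(Nb\log N\log^6b)$ bit operations, with memory accesses charged at logarithmic cost.*
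2. *An explicit matrix within $\epsilon$ of an orthogonal $\hat X$ satisfying (1) takes $O(N^2\log^4b)$ further operations.*
3. *If the eigenvalues of $T$ are at least $2^{-b}$ apart, the bounds of Theorem 1.1 hold for products with the exact eigenvector matrix $X$, for some choice of the signs of its columns.*

*Proof.* Each operation costs $O(b\log b)$ bit operations, by [12] and Newton's method for quotients and square roots. This proves the first claim.

For the second, run the algorithm with $2b$ in place of $b$ and compute each $\hat X^Te_i$. After level $j$ the vector is supported on one block or one separator. Each row therefore costs $\sum_jO(2^j\log^4b)=O(N\log^4b)$. The total error is at most $\sqrt N\epsilon^2\le\epsilon$.

For the third, use $4b$. Each column of $\hat X$ has residual at most $\epsilon^4$, and its computed eigenvalue is at least $\epsilon/2$ from all eigenvalues of $T$ but one. The column is thus within $3\epsilon^3$ of a unit eigenvector, and $\|\hat X-X\|_2\le3\sqrt N\epsilon^3\le\epsilon/2$. ∎

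If $T$ is the Jacobi matrix of a probability measure, its eigenvalues are the Gauss nodes, the squares of the entries of $X^Te_1$ are the weights, and $X$ is the associated discrete polynomial transform. Whenever the nodes are separated by $N^{-O(1)}$, all three are therefore available to absolute accuracy $N^{-O(1)}$, up to the column signs of $X$, in $O(N\log N(\log\log N)^5)$ operations. This count includes all precomputation from the recurrence coefficients.

COROLLARY 7.2. *Theorem 1.1 holds for real symmetric matrices of half-bandwidth $w$ and norm at most one. In the bounds, $b$ is replaced by $b'=b+\lceil\log w\rceil$, the cost of the decomposition is multiplied by $w^2$, and that of a product is multiplied by $w$.*

*Proof.* Regard the matrix as block tridiagonal, so that each separator in §2 has at most $w$ indices. In a merge, absorb the indices of the middle separator one at a time as in §4.1, updating the at most $3w$ remaining coupling columns. Then apply Lemma 4.1 once, with $r\le2w$.

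With $B=O(\log(nw/\tau_j))$, the merge costs $O(w^2n\log^5B)$, commits an error $O(w\tau_j)$, and leaves $O(w/\tau_j)$ active indices. Its orthogonal factor can be applied in $O(wn\log^4B)$ operations. Using $b'$ in (2) absorbs the factor $w$ in the error. There are $O(N/(w2^j))$ merges at level $j$, and summing as in §2 gives the result. ∎

## REFERENCES

[1] D. BINI AND V. Y. PAN, *Parallel complexity of tridiagonal symmetric eigenvalue problem*, in Proc. 2nd ACM-SIAM Symposium on Discrete Algorithms, 1991, pp. 384–393.

[2] D. BINI AND V. Y. PAN, *Computing matrix eigenvalues and polynomial zeros where the output is real*, SIAM J. Comput., 27 (1998), pp. 1099–1115.

[3] A. BOSTAN, G. LECERF, AND É. SCHOST, *Tellegen's principle into practice*, in Proc. ISSAC, 2003, pp. 37–44.

[4] J. CARRIER, L. GREENGARD, AND V. ROKHLIN, *A fast adaptive multipole algorithm for particle simulations*, SIAM J. Sci. Statist. Comput., 9 (1988), pp. 669–686.

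[5] E. S. COAKLEY AND V. ROKHLIN, *A fast divide-and-conquer algorithm for computing the spectra of real symmetric tridiagonal matrices*, Appl. Comput. Harmon. Anal., 34 (2013), pp. 379–414.

[6] J. J. M. CUPPEN, *A divide and conquer method for the symmetric tridiagonal eigenproblem*, Numer. Math., 36 (1981), pp. 177–195.

[7] J. R. DRISCOLL, D. M. HEALY, JR., AND D. N. ROCKMORE, *Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs*, SIAM J. Comput., 26 (1997), pp. 1066–1099.

[8] A. DUTT, M. GU, AND V. ROKHLIN, *Fast algorithms for polynomial interpolation, integration, and differentiation*, SIAM J. Numer. Anal., 33 (1996), pp. 1689–1711.

[9] A. GERASOULIS, *A fast algorithm for the multiplication of generalized Hilbert matrices with vectors*, Math. Comp., 50 (1988), pp. 179–188.

[10] L. GREENGARD AND V. ROKHLIN, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987), pp. 325–348.

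[11] M. GU AND S. C. EISENSTAT, *A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 172–191.

[12] D. HARVEY AND J. VAN DER HOEVEN, *Integer multiplication in time $O(n\log n)$*, Ann. of Math., 193 (2021), pp. 563–617.

[13] P. KIRRINNIS, *Partial fraction decomposition in $\mathbb C(z)$ and simultaneous Newton iteration for factorization in $\mathbb C[z]$*, J. Complexity, 14 (1998), pp. 378–444.

[14] A. KOBEL AND M. SAGRALOFF, *Fast approximate polynomial multipoint evaluation and applications*, arXiv:1304.8069, 2013.

[15] G. MOROZ, *New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems*, in Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021.

[16] D. P. O'LEARY AND G. W. STEWART, *Computing the eigenvalues and eigenvectors of symmetric arrowhead matrices*, J. Comput. Phys., 90 (1990), pp. 497–505.

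[17] X. OU AND J. XIA, *SuperDC: Superfast divide-and-conquer eigenvalue decomposition with improved stability for rank-structured matrices*, SIAM J. Sci. Comput., 44 (2022), pp. A3041–A3066.

[18] V. Y. PAN, J. H. REIF, AND S. R. TATE, *The power of combining the techniques of algebraic and numerical computing: Improved approximate multipoint polynomial evaluation and improved multipole algorithms*, in Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 703–713.

[19] V. Y. PAN AND E. P. TSIGARIDAS, *Nearly optimal computations with structured matrices*, arXiv:1404.4768, 2014.

[20] B. N. PARLETT, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, PA, 1998.

[21] A. SCHÖNHAGE, *Asymptotically fast algorithms for the numerical multiplication and division of polynomials with complex coefficients*, in Computer Algebra, Lecture Notes in Comput. Sci. 144, Springer, 1982, pp. 3–15.

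[22] A. SOBCZYK, *Deterministic complexity analysis of Hermitian eigenproblems*, in Proc. ICALP, LIPIcs 334, 2025, article 131.

[23] M. TYGERT, *Recurrence relations and fast algorithms*, Appl. Comput. Harmon. Anal., 28 (2010), pp. 121–128.

[24] K. R. VARADARAJAN, *A divide-and-conquer algorithm for min-cost perfect matching in the plane*, in Proc. 39th IEEE Symposium on Foundations of Computer Science, 1998.

[25] J. VOGEL, J. XIA, S. CAULEY, AND V. BALAKRISHNAN, *Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions*, SIAM J. Sci. Comput., 38 (2016), pp. A1358–A1382.
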